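\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[vmargin=1.18in,hmargin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\perp\!\!\!\perp}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{Identification and Estimation of the Effects of Unmeasured Treatment Pathways from Baseline Markers in a Single Study}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A two-arm trial reports the net effect of a treatment that may act along several pathways, some helpful and some harmful. Separating them ordinarily takes a factorial design or post-treatment data on the mediators. We show that baseline covariates can suffice. Suppose treatment acts on a binary outcome only through $k$ unmeasured binary causes, conditionally independent of each other and of all remaining causes. Suppose each has its own baseline marker, positively associated with it in both arms and related to the outcome only through it. The outcome mechanism is unrestricted. For every subset of pathways, we give a rank condition on the control arm that is sufficient, and away from the boundary necessary, to identify covariate-specific risks under a treatment acting on that subset alone. For $k\ge3$ it holds for almost every mechanism, so two arms determine all $2^k$. This identifies the joint distribution of potential outcomes in causal pie models where treatment moves each slice in one direction and no pie mixes the two directions. It does so without the outcome-level independence that \citet{shahn} argued causal pies rarely permit. We also give sharp bounds when pies mix directions, and a root-$n$ estimator. Finally, we prove generic identification for dependent binary pathways (given one-directional effects and enough covariate cells) and for three or more conditionally independent pathways with general state spaces (given completeness and bridge conditions).
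\end{abstract}

\section{Introduction}

A treatment usually does more than one thing. An anticoagulant prevents some deaths by stopping clots and causes others by promoting bleeding, and a randomized trial reports the difference. The two terms of that difference, the proportions helped and harmed, are features of the joint distribution of potential outcomes, which randomization only bounds \citep{tian,kallus}. \citet{wu} identified this distribution from several trials, and \citet{shahn} observed that a baseline covariate $S$ with $S\ind Y(1)\mid Y(0)$ lets one trial do the same work. The latter authors also raised a serious objection to their own assumption. In a causal pie model \citep{rothman}, treatment switches certain slices on or off, and $S$ is associated with certain slices. The outcome is a collider for the slices, so conditioning on $Y(0)$ will rarely separate $S$ from $Y(1)$.

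Here, we start from that description of treatments and covariates and ask a broader question. Can a two-arm trial tell us what would have happened had treatment acted on only some of its slices, when no slice is ever measured? We show that it can. The idea is that the control arm reveals how risk responds when a covariate shifts the prevalence of one slice. The treated arm displays the same response surface with each axis shifted and rescaled. If the surface has no symmetries, the $k$ transformations can be recovered one by one, and any subset of them can then be applied.

For conditionally independent binary slices, each with its own marker, we characterize exactly which subsets have identified effects, apart from boundary cases (Theorem \ref{thm:id}). No link function is assumed, and the causes that treatment leaves alone may be arbitrary in number and entirely unmeasured. When the control arm satisfies our full rank condition and each pie is either promoted or prevented by treatment, the joint distribution of potential outcomes follows (Theorem \ref{thm:joint}). The trial can then measure harm even if treatment lowers risk in every covariate subgroup.

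Our targets are path-specific effects, or separable effects when the treatment can be physically split \citep{robins,stensrud}. The usual identification formulas involve the distribution of a measured intermediate variable. \citet{ghassami} allow a hidden mediator but require two proxies of its post-treatment value. \citet{fu} extracts mediated effects from subgroup heterogeneity but requires the effect of treatment on the mediator in each subgroup. \citet{thompson} and \citet{fuslough} caution that effect modification by itself says little about mechanism. We use no post-treatment variable other than the outcome. As for the joint distribution, \citet{koch} characterize identification by support restrictions, which for a binary treatment and outcome must exclude a response type. The transition probabilities of \citet{wu}, studied earlier by \citet{huitfeldt}, must be constant across subgroups. We allow all four response types, with transition probabilities that vary.

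Section \ref{sec:setup} states the model, and Sections \ref{sec:id} and \ref{sec:est} treat identification and estimation. Section \ref{sec:ext} gives generic results for dependent pathways and for non-binary pathways, each under its own additional conditions. Sections \ref{sec:plaus} and \ref{sec:sens} consider how the assumptions can fail and what survives when they do. Section \ref{sec:example} works through an example.

\section{Notation, Setup, and Assumptions}\label{sec:setup}

The data are $n$ independent copies of $(A,Y,S,W)$. The treatment $A$ and outcome $Y$ are binary. The baseline covariates consist of markers $S=(S_1,\dots,S_k)$, with $k\ge2$, and a stratum $W\in\{1,\dots,r\}$. Taking $r=1$ means that there is no stratifier. We assume that $Y=Y(A)$, that $0<\PP(A=1)<1$, and that $A$ is independent of all baseline and counterfactual variables.

\begin{assumption}\label{a:path}
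\textbf{Pathways:} $Y(a)=f(Z_1(a),\dots,Z_k(a),U)$ for an unknown function $f$.
\end{assumption}

The $Z_j$ are the causes that treatment can change, and $U$ collects all the others. None of them need be observed. Except in Section \ref{sec:general}, each $Z_j(a)$ and $S_j$ is binary, we call the $Z_j$ slices, and every cell $(s,w)$ has positive probability. For $J\subseteq\{1,\dots,k\}$, let $Y^J$ be the value of $f$ when the slices in $J$ take their treated values and the rest take their untreated values. Our estimands are
\[
p^J(s,w)=\PP(Y^J=1\mid S=s,W=w).
\]
These are the risks in the $2^k$ arms of a factorial experiment on the pathways. The trial supplies two of them, $p^{(0)}=p^{\emptyset}$ and $p^{(1)}=p^{\{1,\dots,k\}}$. A quantity is \emph{identified} if it has the same value in every model that satisfies the stated assumptions and generates the observed distribution.

\begin{assumption}\label{a:ci}
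\textbf{Separate markers:} Given $(S,W)$, the variable $U$ and the $k$ pairs $(Z_j(0),Z_j(1))$ are mutually independent. The conditional law of the $j$th pair depends only on $S_j$, and that of $U$ depends only on $W$.
\end{assumption}

\begin{assumption}\label{a:rel}
\textbf{Relevance:} The prevalences $q_j^{(a)}(s)=\PP(Z_j(a)=1\mid S_j=s)$ satisfy $q_j^{(a)}(1)>q_j^{(a)}(0)$ for all $j$ and $a$.
\end{assumption}

For the anticoagulant, $Z_1$ might be `a vessel bleeds' and $Z_2$ `a clot forms', with $S_1$ and $S_2$ genetic variants predisposing to each. The stratum $W$ might be distance from a hospital, which affects whether either event is fatal. The markers may be weak, and may be correlated with one another. In particular, if $S_j=Z_j(0)$, the untreated slices may be arbitrarily dependent. Any further covariate can be handled by conditioning on it throughout.

Statements about the joint distribution of $(Y(0),Y(1))$ will use the causal pie structure.

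\begin{assumption}\label{a:pie}
\textbf{Directions:} (a) $f(z,u)$ is nondecreasing in $z$. For some set $J_+$ with complement $J_-$, we have $Z_j(1)\ge Z_j(0)$ for $j\in J_+$ and $Z_j(1)\le Z_j(0)$ for $j\in J_-$.

(b) $f(z,u)=\max\{f_+(z_{J_+},u),f_-(z_{J_-},u)\}$ for binary functions $f_+,f_-$ that are nondecreasing in $z$.
\end{assumption}

Part (a) says that treatment activates some slices and deactivates others. Part (b) says that no pie contains slices of both kinds, so the two kinds have no sufficient cause interaction \citep{vanderweele}. Promoted and prevented pies may share any part of $U$.

\section{Identification}\label{sec:id}

A function on $\{0,1\}^k$ extends uniquely to a polynomial on $\mathbb R^k$ that is affine in each coordinate, and we identify the two. Let $m_w(z)=\EE[f(z,U)\mid W=w]$. We call $m=(m_1,\dots,m_r)$ the mechanism. By Assumption \ref{a:ci},
\begin{equation}\label{eq:multi}
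p^J(s,w)=m_w\big(q_1^{(a_1)}(s_1),\dots,q_k^{(a_k)}(s_k)\big),\qquad a_j=\mathbb I\{j\in J\}.
\end{equation}
Nothing on the right is observed. However, Assumption \ref{a:rel} makes $L_j=(q_j^{(0)})^{-1}\circ q_j^{(1)}$ an increasing affine map of the real line. It expresses the effect of treatment on slice $j$ in units of the effect of $S_j$.

Let $\mathcal G$ be the group of maps of $\mathbb R^k$ that act on each coordinate by an increasing affine map, so that $L=(L_1,\dots,L_k)\in\mathcal G$. Let $L_J$ agree with $L$ on the coordinates in $J$ and fix the others. Write $P=(P_1,\dots,P_r)$ for the polynomials $P_w=p^{(0)}(\cdot,w)$. Then (\ref{eq:multi}) becomes
\begin{equation}\label{eq:key}
p^J=P\circ L_J,\qquad\text{and in particular}\qquad p^{(1)}=P\circ L .
\end{equation}
The second relation is a nonlinear system of $r2^k$ equations in $2k$ unknowns, with observable coefficients.

Let $\Delta_j(s,w)$ be the control arm risk difference for $S_j=1$ versus $S_j=0$, holding the other covariates at their values in $(s,w)$. Let $B$ be the $r2^k\times2k$ matrix with a row for each cell and with columns
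\[
\Delta_j(s,w)\quad\text{and}\quad s_j\Delta_j(s,w),\qquad j=1,\dots,k.
\]
Let $B_J$ consist of the columns with $j\in J$.

\begin{theorem}\label{thm:id}
Suppose Assumptions \ref{a:path}--\ref{a:rel} hold.
\begin{enumerate}
\item[(a)] If
\begin{equation}\label{eq:rank}
\rank B=\rank B_J+\rank B_{J^c},
\end{equation}
then $p^J$ is identified. It equals $P\circ L'_J$ for every $L'\in\mathcal G$ that solves $P\circ L'=p^{(1)}$. If $B$ has full column rank, the solution is unique and all $2^k$ functions $p^J$ are identified.
\item[(b)] If (\ref{eq:rank}) fails and every $q_j^{(1)}(s)$ lies in $(0,1)$, then the function $p^J$ is not identified. This remains so if $f$ and the law of $(Z(0),U,S,W)$ are known.
\item[(c)] If $k\ge3$ or $r\ge2$, then $B$ has full column rank for Lebesgue almost every $m$. If $k=2$, $r=1$, and $p^{(0)}$ varies with both markers, then (\ref{eq:rank}) fails for $J=\{1\}$.
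\end{enumerate}
\end{theorem}
\begin{proof}See Appendix.\end{proof}

Rank conditions in nonlinear models usually give only local identification. This one is global because each element of $\mathcal G$ that preserves $P$ lies on a continuous path of such elements. Notice also that $B$ involves only the control arm, so it can be studied in untreated subjects before a trial begins.

The two classical forms of `no interaction' are obstacles. With $r=1$, if $p^{(0)}$ is additive in the markers, then all the $\Delta_j$ are constant. If $p^{(0)}$ or $1-p^{(0)}$ is a product of nonconstant factors, one per marker, then that product lies in the column span of every $B_{\{j\}}$.

There is a simple check when $k=3$ and $r=1$. Let $\delta_j^{(a)}$ be the determinant of the $2\times2$ table of risk differences for $S_j$ in arm $a$, indexed by the other two markers. If all three $\delta_j^{(0)}$ are nonzero, then $B$ has full column rank and the slope of $L_j$ is
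\begin{equation}\label{eq:slope}
\lambda_j=\frac{\rho_j}{(\rho_1\rho_2\rho_3)^{1/4}},\qquad \rho_j=\frac{\delta_j^{(1)}}{\delta_j^{(0)}} .
\end{equation}
This covers every control arm that follows a logistic model with three nonzero main effects and no product terms. These facts are verified in the Appendix.

We now return to the joint distribution. Take $Y=1$ to be an adverse event.

\begin{theorem}\label{thm:joint}
Under Assumptions \ref{a:path} and \ref{a:pie}, the proportions harmed and helped are
\begin{equation}\label{eq:harm}
\begin{split}
\PP(Y(0)=0,Y(1)=1\mid S,W)&=p^{J_+}(S,W)-p^{(0)}(S,W),\\
\PP(Y(0)=1,Y(1)=0\mid S,W)&=p^{J_+}(S,W)-p^{(1)}(S,W).
\end{split}
\end{equation}
Suppose Assumptions \ref{a:ci} and \ref{a:rel} also hold. Then the law of $(Y(0),Y(1),S,W)$ is identified if $B$ has full column rank, or if $J_+$ is known and satisfies (\ref{eq:rank}).
\end{theorem}
\begin{proof}
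Treatment can only raise $f_+$ and only lower $f_-$. Hence
\[
\max\{Y(0),Y(1)\}=\max\{f_+(Z_{J_+}(1),U),\,f_-(Z_{J_-}(0),U)\}=Y^{J_+},
\]
which gives (\ref{eq:harm}). The other two cells follow from the margins. If $J_+$ is known, apply Theorem \ref{thm:id}. If $B$ has full column rank, then $L$ is identified. The set of $j$ with $L_j(s)\ge s$ for $s=0,1$ differs from $J_+$ only in coordinates where $L_j$ is the identity, and these do not affect $p^{J_+}$.
\end{proof}

The phrase `almost every $m$' keeps its force under Assumption \ref{a:pie}. To see this, let $U$ choose $f(\cdot,U)$ from among the constant $1$ and the functions $1-\mathbb I\{z\le z^*\}$, $z^*\in\{0,1\}^k$. Each of the latter is a maximum of single slices, so part (b) holds. The indicators $\mathbb I\{z\le z^*\}$ are linearly independent, so the resulting $m_w$ fill a simplex of full dimension.

\section{Estimation}\label{sec:est}

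Let $\hat p^{(0)}$ and $\hat p^{(1)}$ estimate the cell risks, and let $\hat P$ be the extension of $\hat p^{(0)}$. Fix a compact set $\mathcal L\subset\mathcal G$ with $L$ in its interior. With $\|\cdot\|$ the Euclidean norm over cells, define
\[
\hat L\in\arg\min_{L'\in\mathcal L}\|\hat p^{(1)}-\hat P\circ L'\|,\qquad \hat p^J=\hat P\circ\hat L_J .
\]
For $\xi\in\mathbb R^{2k}$, let $\xi_J$ be $\xi$ with the two entries for each $j\notin J$ set to zero. Define
\[
\sigma_J=\min\{\|B\xi\|:\|B\xi_J\|=1\},
\]
with $\sigma_J=1$ if $B_J=0$. This is the sine of the smallest angle between the column spaces of $B_J$ and $B_{J^c}$. It is positive exactly when (\ref{eq:rank}) holds. Write $T_L$ for the linear map $h\mapsto h\circ L$, and let $e_a=\hat p^{(a)}-p^{(a)}$.

\begin{theorem}\label{thm:est}
Suppose Assumptions \ref{a:path}--\ref{a:rel} and (\ref{eq:rank}) hold. There is a constant $C$, depending only on $k$ and $\mathcal L$, with the following properties.
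\begin{enumerate}
\item[(a)] For any estimates, $\|\hat p^J-p^J\|\le C(\|e_0\|+\|e_1\|)/\sigma_J$. With sample proportions, $\hat p^J$ is therefore root-$n$ consistent.
\item[(b)] Suppose $B_J\ne0$ and every $q_j^{(1)}(s)$ lies in $(0,1)$. For all small $\epsilon>0$, another model satisfying Assumptions \ref{a:path}--\ref{a:rel} has the same $p^{(0)}$, changes $p^{(1)}$ by at most $\epsilon$, and changes $p^J$ by at least $\epsilon/(C\sigma_J)$.
\item[(c)] If $B$ has full column rank and sample proportions are used, then
\[
\hat p^J-p^J=T_{L_J}\Big(e_0+B\big[(T_LB)^{+}(e_1-T_Le_0)\big]_J\Big)+o_p(n^{-1/2}),
\]
where $^+$ denotes the pseudoinverse. In particular, $\hat p^J$ is asymptotically normal.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix.\end{proof}

Thus $1/\sigma_J$ is, up to constants, the factor by which small errors in the observed risks are magnified. Averaging over the empirical distribution of $(S,W)$ gives estimates of the marginal risks and of the proportions in (\ref{eq:harm}). Under (c), their standard errors follow from the delta method.

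\section{Introduction of Dependent and Non-Binary Pathways}\label{sec:ext}

Two features of the basic model are restrictive. The slices are independent given the markers, and each has only two states. We relax these one at a time. In exchange, the conclusions hold generically, and we no longer have an exact criterion.

\subsection{Dependent Slices}\label{sec:dep}

We replace Assumptions \ref{a:ci} and \ref{a:rel} by the following.

\begin{assumption}\label{a:dep}
\textbf{Noisy baseline readings:} Given $(Z(0),W)$, the variables $S_1,\dots,S_k$, $Z(1)$ and $U$ are mutually independent. The conditional law of $S_j$ depends only on $Z_j(0)$, and differs between its two values. That of $Z(1)$ depends only on $Z(0)$, and that of $U$ only on $W$. Every value of $Z(0)$ has positive probability in every stratum.
\end{assumption}

In particular $(S,W)\ind Z(1)\mid Z(0)$. This is the assumption of \citet{wu} and \citet{shahn}, moved from the outcome to the slices. The untreated slices may now have any positive joint distribution, varying freely with $W$, and the error rates of the markers are unknown.

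Under Assumption \ref{a:pie}(a), put $X_j=1-Z_j$ for $j\in J_+$ and $X_j=Z_j$ otherwise, so that $X(1)\le X(0)$. Write $m_w$ as a function of $x$, and define
\begin{gather*}
\mu_w(x)=\PP(X(0)=x\mid W=w),\qquad N_j(s,x_j)=\PP(S_j=s\mid X_j(0)=x_j),\\
K(x,x')=\PP(X(1)=x'\mid X(0)=x).
\end{gather*}

\begin{theorem}\label{thm:dep}
Suppose Assumptions \ref{a:path}, \ref{a:pie}(a) and \ref{a:dep} hold, and that $K(x,x')>0$ whenever $x'$ is obtained from $x$ by lowering one coordinate. Suppose also that either
\begin{enumerate}
\item[(i)] $K$ is assumed to be a product of $k$ one-slice kernels, and $r2^{k-2}>3k$; or
\item[(ii)] $K$ is otherwise unrestricted, $r\ge2^k-1$, and $r2^{k-2}>3^k-2^k+2k$.
\end{enumerate}
Then, for each such $K$ and Lebesgue almost every $(\mu_w,m_w)_{w\le r}$, all of $J_+$, $N_j$, $\mu_w$, $m_w$, $K$ and $p^J$ are identified. Under Assumption \ref{a:pie}(b), so is the joint distribution of $(Y(0),Y(1))$.
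\end{theorem}
\begin{proof}See Appendix.\end{proof}

In case (i), no stratifier is needed once $k\ge7$. In case (ii), the last inequality follows from $r\ge2^k-1$ once $k\ge5$. That many strata are also necessary to identify a kernel $K$ whose row for $x=(1,\dots,1)$ is positive. With fewer, this row can be perturbed orthogonally to $\one,m_1,\dots,m_r$ without changing the data. So for such kernels and $k\ge5$, unknown misclassification of every slice costs no additional strata.

\subsection{General State Spaces}\label{sec:general}

Now let $Z_j(a)$ and $S_j$ take values in arbitrary measurable spaces. A pathway might be a whole group of dependent slices, or a continuous quantity such as blood pressure. Let $H_j$ be the space of square integrable functions of $S_j$. For bounded measurable $\phi$, let $Q_j^{(a)}\phi=\EE[\phi(Z_j(a))\mid S_j]$. We keep Assumption \ref{a:ci} and replace Assumption \ref{a:rel} by conditions of the kind used in proximal inference \citep{miao}.

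\begin{assumption}\label{a:complete}
\textbf{Completeness and bridges:} The $H_j$ are separable, with a common dimension $d\in\{2,3,\dots,\infty\}$. The law of $(S_1,\dots,S_k,W)$ has the same null sets as the product of its marginals. Each $Q_j^{(0)}$ has dense range in $H_j$, and $Q_j^{(1)}=T_jQ_j^{(0)}$ for some bounded injective operator $T_j$ on $H_j$.
\end{assumption}

When $Z_j$ and $S_j$ both have $d<\infty$ levels, the last sentence says that the table of conditional probabilities of $Z_j(a)$ given $S_j$ is invertible in both arms. Let $\mathcal M$ be the complete metric space of mechanisms $m$ with values in $[0,1]$, under the $L^2$ distance for the product of the laws of the $Z_j(0)$.

\begin{theorem}\label{thm:general}
Suppose Assumptions \ref{a:path}, \ref{a:ci} and \ref{a:complete} hold, and fix the law of $(Z(0),Z(1),S,W)$.
\begin{enumerate}
\item[(a)] If $k\ge3$ or $r\ge2$, then every $p^J$ is identified for all $m$ outside a countable union of closed nowhere dense subsets of $\mathcal M$. If $d<\infty$, it suffices that $p^{(0)}$ avoid a Lebesgue null set.
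\item[(b)] Let $k=2$ and $r=1$, and let each $Z_j$ and $S_j$ have $d<\infty$ levels. If the tables $Q_j^{(1)}$ have positive entries and the $d\times d$ table $p^{(0)}$ is invertible, then $p^{\{1\}}$ is not identified.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix.\end{proof}

Without a stratifier, then, three pathways can be separated where two cannot. Each pathway adds $d(d-1)$ unknowns, but its marker multiplies the number of equations by $d$.

\section{Assessment of Assumption Plausibility}\label{sec:plaus}

None of our assumptions conditions on an outcome, so the collider argument of \citet{shahn} does not apply. Assumptions \ref{a:ci}, \ref{a:rel} and \ref{a:dep} do not mention $f$, and can hold exactly whatever the pies are.

Assumption \ref{a:pie} is much weaker than monotonicity of the outcome. By itself it places no restriction on the joint distribution. Any pair $(Y(0),Y(1))$ arises from $U=(Y(0),Y(1))$, $Z_1(a)=a$, $Z_2(a)=1-a$ and $f=\max\{z_1Y(1),z_2Y(0)\}$. The identifying power comes from the markers.

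The marker assumptions are strong, and there are three main ways for them to fail. Treatment may have a pathway with no marker. A marker may reach the outcome by a second route. Or a slice may be associated with $U$ given the covariates, which is the familiar problem of mediator--outcome confounding. These failures can leave traces in the data. When $B$ has full column rank, (\ref{eq:key}) confines $p^{(1)}$ to a set of dimension $2k$, which gives $r2^k-2k$ testable restrictions. Passing such a test does not prove the assumptions. If the treatment can be physically split, however, each $p^J$ is a prediction that a later trial could refute.

\section{Sensitivity Analysis}\label{sec:sens}

The inequality in Theorem \ref{thm:est}(a) is deterministic, so it also bounds bias. Suppose an unmarked pathway adds $\gamma(s,w)$ to the treated risks of a model that otherwise satisfies the conditions of that theorem. Then the large sample error in $\hat p^J$ is at most $C\|\gamma\|/\sigma_J$. An analyst can also subtract a postulated $\gamma$ from $\hat p^{(1)}$ and refit.

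Assumption \ref{a:pie}(b) can be dropped at the cost of an interval. Suppose $B$ has full column rank, and define
\[
b_j(0)=\min\{0,L_j(0)\},\qquad b_j(1)=\max\{1,L_j(1)\},\qquad \tilde m_w(z)=P_w(b_1(z_1),\dots,b_k(z_k)).
\]
Draw $\eta_j$ uniformly from $[b_j(0),b_j(1)]$, independently of each other and of $(S,W)$. Set $\tilde Z_j(0)=\mathbb I\{\eta_j\le S_j\}$ and $\tilde Z_j(1)=\mathbb I\{\eta_j\le L_j(S_j)\}$. Let
\[
\Gamma_w(z,z')=\PP(W=w,\tilde Z(0)=z,\tilde Z(1)=z').
\]
Both $\tilde m_w$ and $\Gamma_w$ are identified.

\begin{theorem}\label{thm:bounds}
Suppose Assumptions \ref{a:path}--\ref{a:rel} and \ref{a:pie}(a) hold and $B$ has full column rank. The values of $\PP(Y(0)=0,Y(1)=1)$ compatible with the data are exactly the values of
\begin{equation}\label{eq:lp}
\sum_{w,z,z'}\Gamma_w(z,z')\,\PP\{F_w(z)=0,\,F_w(z')=1\},
\end{equation}
as each $F_w$ ranges over random nondecreasing functions $\{0,1\}^k\to\{0,1\}$ with mean $\tilde m_w$. They form a closed interval whose lower endpoint is
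\[
\sum_{w,z,z'}\Gamma_w(z,z')\max\{0,\tilde m_w(z')-\tilde m_w(z)\}.
\]
Its upper endpoint is the value of a finite linear program and is at most $\EE[p^{J_+}(S,W)-p^{(0)}(S,W)]$. Its length is at most half the probability that $\tilde Z(0)$ and $\tilde Z(1)$ are incomparable in the coordinatewise order.
\end{theorem}
\begin{proof}See Appendix.\end{proof}

So if some pies mix directions, formula (\ref{eq:harm}) can overstate harm but cannot understate it.

\section{Numerical Example}\label{sec:example}

The following calculations are at the population level. Let $k=r=2$, with $S_1$, $S_2$ and $W$ independent and uniform. There are two pies, $Y(a)=\max\{Z_1(a)U,\,Z_2(a)\}$, and $\PP(U=1\mid W=w)=u_w$ with $(u_1,u_2)=(0.2,0.6)$. Treatment activates the first slice and deactivates the second. The prevalences at marker values $(0,1)$ are
\[
q_1^{(0)}=(0.2,0.6),\quad q_1^{(1)}=(0.6,0.8),\quad q_2^{(0)}=(0.4,0.6),\quad q_2^{(1)}=(0.1,0.15).
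\]

\begin{table}[htbp]
\centering
\caption{Cell risks. The trial reveals the first two rows, and the third is computed from them.}\label{tab}
\begin{tabular}{lccccccccc}
\toprule
$(w,s_1,s_2)$&100&110&200&210&101&111&201&211&Mean\\
\midrule
$p^{(0)}$&.424&.472&.472&.616&.616&.648&.648&.744&.58\\
$p^{(1)}$&.208&.244&.424&.532&.252&.286&.456&.558&.37\\
$p^{\{1\}}$&.472&.496&.616&.688&.648&.664&.744&.792&.64\\
\bottomrule
\end{tabular}
\end{table}

Treatment lowers risk in every cell of Table \ref{tab}. The covariate-adjusted Fr\'echet bounds on the proportion harmed are $[0,0.301]$. The unadjusted estimator of \citet{shahn} implies a proportion of $-0.058$, $0.103$ or $-0.591$, according to whether $S_1$, $S_2$ or $W$ defines the subgroups.

A linear relation among the columns of $B$ has the form
\[
\phi(s_1)\,u_w\{1-q_2^{(0)}(s_2)\}+\chi(s_2)\{1-u_wq_1^{(0)}(s_1)\}=0 .
\]
The left side is affine in $u_w$ and vanishes at two values, which forces $\chi=0$ and then $\phi=0$. So $B$ has full column rank. The unique solution of (\ref{eq:key}) is $L_1(x)=1+x/2$ and $L_2(x)=-3/2+x/4$. This gives $J_+=\{1\}$ and the last row of the table. By (\ref{eq:harm}), treatment helps 27\% of the population and harms 6\%.

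\section{Discussion and Future Work}

When each pathway has its own marker and the control arm has enough interaction, a two-arm trial contains the results of a factorial experiment that was never run. Under causal pies that do not mix directions, one arm of that experiment yields the joint distribution of potential outcomes. The variation of outcome-level transition probabilities across subgroups, which invalidates the earlier approach, is then something the model predicts.

Several limitations remain. Interactions are hard to estimate, and $\sigma_J$ may be small, so the method is best suited to very large trials. We have not applied it to real data. Theorems \ref{thm:dep} and \ref{thm:general} give generic identification without rates of estimation. When $d=\infty$, `generic' is meant in the topological sense only.

It would be useful to have an exact criterion like (\ref{eq:rank}) in those two settings, and a single result covering pathways that are both dependent and continuous. There is also a design question. Since $\sigma_J$ can be computed from untreated subjects, one could use an existing cohort to choose, among scientifically defensible markers, those that best separate the pathways of interest.

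\section*{Appendix}

\subsection*{A Lemma on Symmetries of Risk Tables}

Let $E_1,\dots,E_k$ be real vector spaces of dimension $d$, with $2\le d<\infty$, each with a distinguished nonzero vector $\one$. Call $p=(p_1,\dots,p_r)\in(\bigotimes_jE_j)^r$ \emph{rigid} if two conditions hold. First, $p$ does not lie in $(\bigotimes_jE'_j)^r$ for any subspaces $E'_j\subseteq E_j$ of which one is proper. Second, the only linear maps $g_j:E_j\to E_j$ with $g_j\one=\one$ and $(\bigotimes_jg_j)p_w=p_w$ for all $w$ are the identities.

\begin{lemma}\label{lem:rigid}
If $k\ge3$, or if $k=2$ and $r\ge2$, then Lebesgue almost every $p$ is rigid.
\end{lemma}

The main case compares dimensions of conjugacy classes and fixed spaces, a standard method for generic stabilizers \citep[see][]{andreev}.

\begin{proof}
The first condition holds almost everywhere, and it forces any $g_j$ in the second to be invertible.

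\textbf{Case $k=2$.} View $p_1,p_2$ as matrices, with $p_2$ invertible. From $g_1p_wg_2^\top=p_w$ we find that $g_1$ commutes with $G=p_1p_2^{-1}$. So $g_1$ fixes $\one,G\one,\dots,G^{d-1}\one$. These vectors form a basis for almost every $p$. Then $g_1=I$, and hence $g_2=I$.

For $k\ge3$ it is enough to treat $r=1$.

\textbf{Case $k=3$, $d=2$.} Take the basis $1,x_j$ of $E_j$, so that $g_j$ is a substitution $x_j\mapsto\alpha_j+\lambda_jx_j$. After translating the $x_j$, almost every $p$ is $cx_1x_2x_3+\sum_j\omega_jx_j+c_0$ with $c\,\omega_1\omega_2\omega_3\ne0$. Comparing quadratic terms gives $\alpha_j=0$. Comparing linear terms then gives $\lambda_j=1$.

\textbf{Remaining cases.} Here $d^{k-2}\ge k$. We work over $\mathbb C$. The invertible tuples $g=(g_j)$ that fix each $\one$ and fix $p$ form an algebraic group. If it is nontrivial, it has a nonidentity element whose eigenvalues are all roots of unity. Indeed, it contains the unipotent part of each of its elements, and a nontrivial diagonalizable algebraic group has a nontrivial element of finite order \citep[Sections 4 and 8]{borel}. Such elements lie in countably many products $O_1\times\dots\times O_k$ of conjugacy classes of $GL_d(\mathbb C)$. Fix one product other than the identity, and let $\mathcal C$ be its subset on which $g_j\one=\one$ for all $j$.

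Let $c_j=\dim O_j$. Each $O_j$ is irreducible. If all its members fix $\one$, they fix every vector, so $O_j=\{I\}$. Hence $\dim\mathcal C<\sum_jc_j$.

For a $d\times d$ matrix $M$, let $n_M(\lambda,t)$ count its Jordan blocks with eigenvalue $\lambda$ and size at least $t$. The Frobenius formula \citep[Chapter VIII]{gantmacher} states that
\[
\dim\{V:MV=VM'\}=\sum_{\lambda}\sum_{t\ge1}n_M(\lambda,t)\,n_{M'}(\lambda,t).
\]
Taking $M=M'=g_j\in O_j$ gives $\sum n_{g_j}^2=d^2-c_j$. For $\gamma\ne0$, the kernel of $\gamma g_i\otimes g_j-I$ is $\{V:g_iV=V(\gamma g_j^\top)^{-1}\}$. By Cauchy--Schwarz, its dimension is at most
\[
\{(d^2-c_i)(d^2-c_j)\}^{1/2}\le d^2-(c_i+c_j)/2 .
\]
Let $c_i,c_j$ be the two largest dimensions, and triangularize the other factors. Then $\bigotimes_lg_l-I$ is block triangular, with $d^{k-2}$ diagonal blocks of the form just considered. Therefore
\[
\rank\Big(\bigotimes_lg_l-I\Big)\ge d^{k-2}\,\frac{c_i+c_j}2\ge\frac{d^{k-2}}k\sum_lc_l>\dim\mathcal C .
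\]
So the pairs $(g,p)$ with $g\in\mathcal C$ fixing $p$ form a set of dimension less than $d^k$. The tensors $p$ that occur lie in a proper algebraic subset, whose real points are Lebesgue null. A countable union completes the proof.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:id}}

Let $\psi(t)=(e^t-1)/t$, with $\psi(0)=1$. This entire function is positive on the real line. For $\xi=(\alpha_j,\beta_j)_{j\le k}$, define
\[
g^\xi_j(x_j)=e^{\beta_j}x_j+\alpha_j\psi(\beta_j),\qquad D_\xi=\sum_j(\alpha_j+\beta_jx_j)\,\partial_j .
\]
The map $\xi\mapsto g^\xi$ is a diffeomorphism from $\mathbb R^{2k}$ onto $\mathcal G$. The operator $D_\xi$ preserves the space of polynomials that are affine in each coordinate, and $t\mapsto g^{t\xi}$ is its flow. So $h\circ g^\xi=e^{D_\xi}h$ on that space. In the monomial basis ordered by degree, $D_\xi$ is triangular with real diagonal entries. Hence $\psi(D_\xi)$ is invertible.

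Since $\partial_jP=\Delta_j$, we have $D_\xi P=B\xi$. Thus $P\circ g^\xi-P=\psi(D_\xi)B\xi$. Every $L'\in\mathcal G$ is $g^\xi\circ L$ for a unique $\xi$, and then $L'_J=g^{\xi_J}\circ L_J$. It follows that, for every $J$,
\begin{equation}\label{eq:exact}
P\circ L'_J-P\circ L_J=T_{L_J}\,\psi(D_{\xi_J})\,B\xi_J ,
\end{equation}
where both operators on the right are invertible. So $L'$ solves $P\circ L'=p^{(1)}$ if and only if $B\xi=0$. Likewise, $P\circ L'_J=p^J$ if and only if $B\xi_J=0$.

\textbf{(a)} Condition (\ref{eq:rank}) says that the column spaces of $B_J$ and $B_{J^c}$ meet only in zero. Since $B\xi=B\xi_J+B\xi_{J^c}$, this is equivalent to the statement that $B\xi=0$ implies $B\xi_J=0$. Every solution $L'$ therefore gives $P\circ L'_J=p^J$. By (\ref{eq:key}), any competing model supplies such a solution, and its value of $p^J$ is $P\circ L'_J$. If $B$ has full column rank, then $\xi=0$ and $L'=L$.

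\textbf{(b)} Choose $\xi$ with $B\xi=0$ and $B\xi_J\ne0$, and let $L'=g^\xi\circ L$. Scale $\xi$ down until every $q_j^{(0)}(L'_j(s))$, $s\in\{0,1\}$, lies in $(0,1)$. Keep $f$ and the law of $(Z(0),U,S,W)$. Redraw the $Z_j(1)$ independently with probabilities $q_j^{(0)}(L'_j(S_j))$. The new model satisfies Assumptions \ref{a:path}--\ref{a:rel}. By (\ref{eq:exact}), it has the same observed law and a different $p^J$.

\textbf{(c)} The map $m\mapsto P$ is linear and invertible, so $P$ is rigid for almost every $m$ by Lemma \ref{lem:rigid}. If $B\xi=0$, then $P\circ g^\xi=P$. Composition with $g^\xi$ is a tensor product of linear maps that fix constants, so rigidity gives $\xi=0$. Now let $k=2$ and $r=1$. Then $\Delta_1$ depends only on $s_2$, and $\Delta_2$ only on $s_1$. The product $\Delta_1\Delta_2$ is nonzero and lies in both column spaces. \qed

\subsubsection*{The three-marker check}

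Write $\delta_j(h)$ for the determinant of the table of $\partial_jh$. Composition with a map having slopes $\lambda_1,\lambda_2,\lambda_3$ multiplies this table by the scalar $\lambda_j$, and on either side by matrices whose determinants are the other two slopes. So $\delta_j(h\circ L)=\lambda_j\lambda_1\lambda_2\lambda_3\,\delta_j(h)$, which gives (\ref{eq:slope}).

If $B\xi=0$, then $P\circ g^\xi=P$, and the same formula shows that every $\beta_j=0$. Thus $\sum_j\alpha_j\partial_jP=0$. Suppose $\alpha\ne0$. The quadratic terms show that $P$ has no cubic term. Let $c_{ij}$ be its quadratic coefficients. Then $\delta_1(P)=-c_{12}c_{13}$, and similarly for the others, so all three are nonzero. The linear terms give a homogeneous system for $\alpha$ with determinant $2c_{12}c_{13}c_{23}\ne0$, a contradiction.

For the logistic claim, when $b\ne0$ the function
\[
|\operatorname{expit}(t+b)-\operatorname{expit}(t)|=\frac{|e^b-1|\,e^t}{(1+e^t)(1+e^{t+b})}
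\]
is strictly log-concave in $t$. Its values at $t$, $t+b'$, $t+b''$ and $t+b'+b''$ therefore form a nonsingular table whenever $b'b''\ne0$.

\subsection*{Proof of Theorem \ref{thm:est}}

For $L,L'\in\mathcal L$, the vector $\xi$ defined by $L'=g^\xi\circ L$ ranges over a compact set. By (\ref{eq:exact}) and continuity, there is $C_0\ge1$, depending only on $k$ and $\mathcal L$, such that $\|T_{L'_J}\|\le C_0$ and
\begin{equation}\label{eq:two}
C_0^{-1}\|B\xi_J\|\le\|P\circ L'_J-P\circ L_J\|\le C_0\|B\xi_J\|
\end{equation}
for every $J$. Take $C=3C_0^3$.

\textbf{(a)} Let $e=\|e_0\|+\|e_1\|$ and write $\hat L=g^{\hat\xi}\circ L$. The minimized criterion is at most its value at $L$, which is at most $C_0e$. The triangle inequality gives $\|P\circ\hat L-P\circ L\|\le2C_0e$. By (\ref{eq:two}), $\|B\hat\xi\|\le2C_0^2e$, so $\|B\hat\xi_J\|\le2C_0^2e/\sigma_J$. A second use of (\ref{eq:two}) gives $\|\hat p^J-p^J\|\le C_0e+2C_0^3e/\sigma_J$. Finally, $\sigma_J\le1$.

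\textbf{(b)} Take a minimizer in the definition of $\sigma_J$ and rescale it so that $\|B\xi\|=\epsilon/C_0$. For small $\epsilon$ we have $g^\xi\circ L\in\mathcal L$, and the construction in Theorem \ref{thm:id}(b) yields a valid model. Both claims follow from (\ref{eq:two}).

\textbf{(c)} Now $\|B\hat\xi\|\le2C_0^2e$ gives $\hat\xi=O_p(n^{-1/2})$, so $\hat L$ is interior with probability tending to one. By (\ref{eq:exact}), the residual at $\hat\xi$ is $e_1-T_Le_0-T_LB\hat\xi+O_p(n^{-1})$. Its Jacobian is $-T_LB+O_p(n^{-1/2})$. The first order condition gives $\hat\xi=(T_LB)^+(e_1-T_Le_0)+O_p(n^{-1})$. Substitute this in $\hat p^J-p^J=T_{L_J}(e_0+B\hat\xi_J)+O_p(n^{-1})$, and apply the central limit theorem to $(e_0,e_1)$. \qed

\subsection*{Proof of Theorem \ref{thm:dep}}

We count dimensions, with the strata in the role of the separate experiments of \citet{sontag}. We use three standard facts about semialgebraic sets \citep{bochnak}. Projection does not increase dimension. The dimension of a set is at most that of its projection plus the largest dimension of a fiber. A set of less than full dimension is Lebesgue null.

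\textbf{Step 1: equations for a competing model.} Let $N=\bigotimes_jN_j$, which is invertible. Drop the subscript $w$. Within a stratum, the data give the three vectors
\[
N\mu,\qquad N\diag(\mu)m,\qquad N\diag(\mu)Km .
\]
Their entries are the probabilities of $\{S=s\}$, $\{S=s,Y(0)=1\}$ and $\{S=s,Y(1)=1\}$. Let primes denote a competing model, recoded using its own $J'_+$. Put $R_j=(N'_j)^{-1}N_j$ and $R=\bigotimes_jR_j$. Each $R_j$ is invertible with unit column sums. Equating the three vectors gives $\mu'=R\mu$, $m'=\Phi m$ and
\[
\Lambda m=0,\qquad\text{where}\quad \Phi=\diag(\mu')^{-1}R\diag(\mu),\quad\Lambda=\Phi K-K'\Phi .
\]
The matrix $\Lambda$ is unchanged when $\mu$ is rescaled, so we may ignore the normalization of $\mu$. For fixed $(R,K')$, let
\[
\Sigma=\{(\mu,m)\in\mathbb R^{2^k}\times\mathbb R^{2^k}:\ \mu>0,\ R\mu>0,\ \Lambda m=0\}.
\]
We claim that $\Sigma$ has codimension at least $2^{k-2}$ unless every $R_j=I$.

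\textbf{Step 2: some $R_j(0,1)\ne0$.} Let $G=\diag(\mu)K\diag(\mu)^{-1}$, and define $G'$ similarly from $\mu'$ and $K'$. Then
\[
\diag(\mu')\,\Lambda\,\diag(\mu)^{-1}R^{-1}=RGR^{-1}-G' .
\]
Divide each matrix into four blocks according to the $j$th coordinates of its row and column. Since treatment never raises a coordinate, $G_{01}=G'_{01}=0$. Let $(v_0,v_1)$ be the first row of $R_j$, so that the second column of $R_j^{-1}$ is proportional to $(-v_1,v_0)^\top$. The $01$ block of $RGR^{-1}-G'$ is therefore similar to a nonzero multiple of
\[
v_0v_1(G_{11}-G_{00})-v_1^2G_{10}.
\]
This matrix is triangular. Write $y\in\{0,1\}^{k-1}$ for the other coordinates. Its diagonal entries are
\[
v_0v_1\{K(y1,y1)-K(y0,y0)\}-v_1^2K(y1,y0)\,\frac{\mu(y1)}{\mu(y0)} .
\]
Because $v_1^2K(y1,y0)>0$, each entry vanishes for at most one value of its ratio, and different entries involve different coordinates of $\mu$. Where exactly $t$ entries vanish, $\mu$ lies in a set of codimension at least $t$, and $\rank\Lambda\ge2^{k-1}-t$. So $\Sigma$ has codimension at least $2^{k-1}$.

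\textbf{Step 3: every $R_l(0,1)=0$, but some $R_i\ne I$.} The column sums then force $R_i(1,0)\ne0$. The matrices $R,\Phi,K,K'$ and $\Lambda$ all vanish at $(x,x')$ unless $x'\le x$, and $R$ has nonzero diagonal. Choose $j\ne i$. Partition the cube into $2^{k-2}$ squares, on each of which only coordinates $i$ and $j$ vary. List the squares in an order that extends the coordinatewise order. Each square carries eight coordinates of $(\mu,m)$.

Let $x$ be the top corner of a square. Let $x^i$ and $x^j$ be obtained by lowering coordinates $i$ and $j$ respectively. The equation $(\Lambda m)(x)=0$ involves only this square and earlier ones. Fix the coordinates of the earlier squares at any values with $\mu'>0$ there. The coefficient of $m(x^j)$ is $\Lambda(x,x^j)$, and
\begin{align*}
\mu'(x)\Lambda(x,x^j)={}&R(x,x)K(x,x^j)\,\mu(x)+R(x,x^j)\{K(x^j,x^j)-K'(x,x)\}\,\mu(x^j)\\
&-K'(x,x^j)R(x^j,x^j)\,\mu(x^j)\,\frac{\mu'(x)}{\mu'(x^j)} .
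\end{align*}
Since $R(x,x^i)\ne0$, we can vary $\mu(x)$ and adjust $\mu(x^i)$ so that $\mu'(x)$ stays fixed. Neither change affects $\mu(x^j)$ or $\mu'(x^j)$. Only the first term moves, and its coefficient is nonzero. So the equation is a nontrivial rational condition on the eight coordinates, and its solutions have dimension at most seven. Proceeding square by square gives $\dim\Sigma\le7\cdot2^{k-2}$. This proves the claim.

\textbf{Step 4: counting.} The pairs $(R,K')$ form a semialgebraic set. Its dimension is $3k$ in case (i) and $2k+3^k-2^k$ in case (ii). For each pair with some $R_j\ne I$, the compatible $(\mu_w,m_w)_{w\le r}$ lie in $\Sigma^r$, which has codimension at least $r2^{k-2}$. This exceeds the dimension of the set of pairs, so the union over all such pairs is null. Outside it, $N'_j=N_j$, $\mu'_w=\mu_w$, $m'_w=m_w$ and $K'm_w=Km_w$.

In case (ii), the vectors $\one,m_1,\dots,m_r$ almost always span $\mathbb R^{2^k}$. Since $K'\one=K\one$, we get $K'=K$. In case (i), let $\lambda_j$ be the probability that $X_j$ stays at $1$. Then $(Km_1)(x)=m_1(\lambda_1x_1,\dots,\lambda_kx_k)$. The linear coefficients of $m_1$ are almost always nonzero, so again $K'=K$.

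Almost always $m_1$ varies with each $x_j$, and its direction of monotonicity determines whether $j\in J_+$. Finally,
\[
p^J(s,w)=\frac{\sum_{x,x'}N(s,x)\mu_w(x)K(x,x')\,m_w(x'_J,x_{J^c})}{(N\mu_w)(s)},
\]
and (\ref{eq:harm}) gives the last assertion. \qed

\subsection*{Proof of Theorem \ref{thm:general}}

Assumption \ref{a:complete} implies $T_j\one=\one$. In $\bigotimes_jH_j$ we have
\begin{equation}\label{eq:op}
p^J(\cdot,w)=\Big(\bigotimes_{j\in J}T_j\otimes\bigotimes_{j\notin J}I\Big)p^{(0)}(\cdot,w).
\end{equation}
This follows from Assumption \ref{a:ci} when $m_w$ is a product of bounded functions, and in general from the monotone class theorem. It is therefore enough to identify the $T_j$. A competing model supplies bounded operators $T'_j$ with
\begin{equation}\label{eq:comp}
T'_j\one=\one\quad\text{for all }j,\qquad\Big(\bigotimes_jT'_j\Big)p^{(0)}=\Big(\bigotimes_jT_j\Big)p^{(0)}.
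\end{equation}

\textbf{(a) Rigid risks.} Suppose $p^{(0)}$ is a rigid element of $(\bigotimes_jE_j)^r$, where the $E_j\subseteq H_j$ contain $\one$ and have equal finite dimension. The $T_j$ are injective, so the smallest subspaces whose tensor product contains the right side of (\ref{eq:comp}) are the $T_jE_j$. Hence $T_jE_j\subseteq T'_jE_j$, with equality by dimension. The maps $g_j=T_j^{-1}T'_j$ on $E_j$ fix $\one$ and jointly fix $p^{(0)}$. By rigidity, $T'_j=T_j$ on $E_j$. Taking $E_j=H_j$ and applying Lemma \ref{lem:rigid} proves the statement for $d<\infty$.

\textbf{The exceptional sets.} For general $d$, choose a countable dense subset of each $H_j$ from the range of $Q_j^{(0)}$. Fix an index $i$, elements $h,h'$ of the $i$th subset, and a positive integer $c$. Let $\mathcal B$ be the set of $m\in\mathcal M$ for which (\ref{eq:comp}) has a solution with
\[
\max_j\|T'_j\|\le c,\qquad|\langle(T'_i-T_i)h,h'\rangle|\ge1/c .
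\]
There are countably many such sets, and outside their union the $T_j$ are identified. We show that each is closed with empty interior.

Let $m_t\to m$ with $m_t\in\mathcal B$. The map $m\mapsto p^{(0)}$ is an $L^2$ contraction, so $p^{(0)}_t\to p^{(0)}$ in norm. Along a subsequence, the witnesses $T'_{j,t}$ converge in the weak operator topology. Their tensor products also converge weakly, because they are uniformly bounded and inner products of elementary tensors factor. All the defining conditions pass to the limit, so $m\in\mathcal B$.

Next, any $m\in\mathcal M$ can be approximated by some $\bar m$ that takes values in $(0,1)$ and is constant on the cells of a product of finite partitions. For each $j$, choose a finite-dimensional space $V_j$ of bounded functions containing the indicators of the $j$th partition. Let $V_i$ also contain a preimage of $h$ under $Q_i^{(0)}$. Since the ranges are dense, we can enlarge these spaces until the images $E_j=Q_j^{(0)}V_j$ have a common dimension of at least two. The map $\bigotimes_jQ_j^{(0)}$ takes $\bigotimes_jV_j$ onto $\bigotimes_jE_j$. By Lemma \ref{lem:rigid}, an arbitrarily small perturbation of $\bar m$ within $(\bigotimes_jV_j)^r$ stays in $\mathcal M$ and makes $p^{(0)}$ rigid. For this mechanism, (\ref{eq:comp}) forces $T'_ih=T_ih$, so it is not in $\mathcal B$.

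\textbf{(b)} Write $P$ for the table $p^{(0)}$. By (\ref{eq:op}), $p^{(1)}=T_1PT_2^\top$ and $p^{\{1\}}=T_1P$. Choose nonzero vectors $u,v$ with $v^\top\one=0$ and $\one^\top P^{-1}u=0$. For small $t\ne0$, put
\[
g_1=I+t\,uv^\top,\qquad g_2^\top=P^{-1}g_1^{-1}P .
\]
Then $g_1\one=g_2\one=\one$ and $g_1Pg_2^\top=P$. The tables $T_jg_jQ_j^{(0)}$ are invertible, have unit row sums, and have positive entries when $t$ is small. Use them in place of the $Q_j^{(1)}$. The observed law is unchanged, but $p^{\{1\}}$ becomes $T_1g_1P\ne T_1P$. \qed

\subsection*{Proof of Theorem \ref{thm:bounds}}

Take any compatible model. It has the same $L$, by Theorem \ref{thm:id}. Under Assumption \ref{a:pie}(a), the law of $(Z_j(0),Z_j(1))$ given $S_j$ is determined by its margins. So we may write
\[
Z_j(0)=\mathbb I\{\zeta_j\le S_j\},\qquad Z_j(1)=\mathbb I\{\zeta_j\le L_j(S_j)\},
\]
where the $\zeta_j$ are independent of each other and of $(S,W,U)$, and $\zeta_j$ is uniform on $(q_j^{(0)})^{-1}([0,1])$. That interval contains $[b_j(0),b_j(1)]$.

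Generate $\zeta_j$ in two stages. First draw a label $\kappa_j$ saying whether it falls below, inside or above $[b_j(0),b_j(1)]$. If it falls inside, set $\zeta_j=\eta_j$. In the three cases, $Z_j(a)$ equals $1$, $\tilde Z_j(a)$ and $0$ respectively. Hence $Y(a)=F(\tilde Z(a))$ for a random nondecreasing function $F$ determined by $(U,\kappa_1,\dots,\kappa_k)$. Given $W$, this function is independent of $(\tilde Z(0),\tilde Z(1))$. When $F$ is evaluated at $z$, slice $j$ is present with probability $q_j^{(0)}(b_j(z_j))$. So $\EE[F(z)\mid W=w]=\tilde m_w(z)$, and the proportion harmed has the form (\ref{eq:lp}). In particular, $\tilde m_w$ is nondecreasing with values in $[0,1]$.

Conversely, take any admissible $F_1,\dots,F_r$, independent of $(S,W,\eta)$. Use $\tilde Z$ as the slices, and let $U=F_W$ and $f(z,U)=U(z)$. This model satisfies Assumptions \ref{a:path}--\ref{a:rel} and \ref{a:pie}(a). Given $S_j$, the variable $b_j(\tilde Z_j(a))$ has mean $S_j$ for $a=0$ and $L_j(S_j)$ for $a=1$. Since $P_w$ is affine in each coordinate, the model reproduces $p^{(0)}$ and $p^{(1)}$.

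The admissible laws of the $F_w$ form a polytope on which (\ref{eq:lp}) is linear. This gives the closed interval and the linear program. For each $(z,z')$,
\[
\max\{0,\tilde m_w(z')-\tilde m_w(z)\}\le\PP\{F_w(z)=0,F_w(z')=1\}\le\min\{\tilde m_w(z'),1-\tilde m_w(z)\}.
\]
All the lower bounds are attained together by $F_w(z)=\mathbb I\{\tau\le\tilde m_w(z)\}$, with $\tau$ uniform on $[0,1]$. When $z$ and $z'$ are comparable, monotonicity makes the lower bound an equality. Otherwise the two bounds differ by at most $1/2$, which gives the claim about the length. Finally, Assumption \ref{a:pie}(a) implies $Y^{J_+}\ge\max\{Y(0),Y(1)\}$. So the proportion harmed is at most $\EE[Y^{J_+}-Y(0)]$. \qed

\end{document}
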